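\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\conv}{conv}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bC}{\mathbf{C}}

\begin{document}
\title{Minimax-Optimal Randomized Block Frank-Wolfe\\ via Fractional Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

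\begin{abstract}
Randomized block Frank-Wolfe (RB-FW) minimizes a convex function over a product of $N_b$ sets by calling the linear oracles of only $B$ blocks per iteration. Its known error bound after $t$ iterations has leading term $2\bar C_f^B/(\alpha^2t)$, where $\alpha=B/N_b$ and $\bar C_f^B$ is the mean curvature of a batch of blocks. This paper lowers that term to $2\Gamma^2/t$, where $\Gamma$ is the least cost of a fractional partition of the blocks when each batch costs the square root of its curvature. The new term is never larger, can be smaller by a factor of order $N_b$, and can be attained without knowing the curvatures. It is also optimal, constant included: for every assignment of curvatures to batches, the minimax error over all randomized linear-oracle solvers is $(2+o(1))\Gamma^2/t$, even if the objective is known in full. For a single block, this raises the classical lower bound by a factor of eight and shows that the original Frank-Wolfe method is asymptotically minimax optimal in terms of the curvature constant. For quadratic objectives, the upper bounds are reduced by a further factor of two.
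\end{abstract}

\section{Introduction}
Many learning problems have constraint sets over which a linear function is cheap to minimize, while a projection is not. The Frank-Wolfe (FW) method~\cite{fw} is designed for this situation. For a convex objective with curvature constant $C_f$, its error after $t$ calls to the linear oracle is at most $2C_f/(t+2)$, a guarantee that involves no choice of norm~\cite{clarkson,jaggi}. When the feasible set is a product of $N_b$ sets, it suffices to call the oracle of one random block~\cite{lj}, or of $B$ random blocks in parallel~\cite{wang}. Zhang, Wang, Romero, and Giannakis~\cite{zhang} gave this randomized block (RB-)FW scheme a broad class of step sizes that keep the iterates feasible for every $B$. For the best of these, their main theorem bounds the expected error by $(2+o(1))\bar C_f^B/(\alpha^2t)$, where $\alpha=B/N_b$ and $\bar C_f^B$ is the curvature averaged over all batches of $B$ blocks.

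Two questions remain. The first is whether uniform sampling with a common step size makes the best use of the $B$ calls. Sampling single blocks in proportion to their duality gaps was studied in~\cite{osokin}, with a bound that depends on the trajectory and need not improve on the uniform one. Deterministic orders are treated in~\cite{braun} under Euclidean smoothness. The second question concerns the constant $2$. The simplex example of~\cite{jaggi,lan} gives a lower bound of about $C_f/(4t)$, and numerical worst-case analysis shows slack in the Euclidean case~\cite{taylor}. Very recently, He, Mo, and Wang~\cite{he} designed single-block methods with constant $1+\epsilon$ for Euclidean norms and $1.91$ for general norms, in both cases relative to quantities that are at least $C_f$. Grimmer and Liu~\cite{grimmer} point to affine-covariant lower bounds as an open direction.

This paper answers both questions under the hypotheses of~\cite{zhang}. Its contributions are: (i) a sampling and step-size rule that asymptotically replaces $\bar C_f^B/\alpha^2$ in the main theorem of~\cite{zhang} by the squared value $\Gamma^2$ of a linear program, which can be smaller by a factor of order $N_b$; (ii) a version that needs no curvature information; and (iii) a matching lower bound $(2-o(1))\Gamma^2/t$, valid for all solvers and every assignment of curvatures to batches. To our knowledge, (iii) is new even for $N_b=1$.

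Several ingredients have precedents. Importance sampling with rescaled steps, including square-root probabilities, is well established for stochastic gradient and coordinate methods~\cite{zhao,allenzhu}. It has been extended to minibatches~\cite{csiba} and learned online~\cite{borsos}. The lower bound borrows offset maxima and their local smoothing from~\cite{nemirovski,guzman}, and randomly hidden directions from~\cite{nemirovski,woodworth}. Sets whose linear oracle reveals one coordinate per call appear in~\cite{grimmer}. The elements added here are the linear program, whose primal gives the solver and whose dual gives the hard instance, and a multistage objective on which the per-step FW guarantee is asymptotically tight.

Section~\ref{sec:pre} recalls RB-FW. Section~\ref{sec:upper} presents the new rule and its rates, and Section~\ref{sec:lower} proves their optimality. Section~\ref{sec:fw} draws consequences for classical FW and uniform sampling, Section~\ref{sec:app} treats quadratic applications, and Section~\ref{sec:end} closes the paper.

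As for notation, vectors and matrices are boldface and sets are calligraphic. The Euclidean norm is $\|\cdot\|$, the convex hull is $\conv$, and $[r]_+:=\max\{r,0\}$. The vector $\bd_{\cB}$ agrees with $\bd$ on the blocks in $\cB$ and is zero elsewhere. Expectation given the history before iteration $t$ is written $\E_t$.

\section{Preliminaries}\label{sec:pre}
The problem of interest is
\begin{equation}\label{eq:problem}
\min_{\x\in\cX} f(\x),\qquad \cX:=\cX_1\times\cdots\times\cX_{N_b}
\end{equation}
where $f$ is convex and differentiable, and each $\cX_n$ is convex and compact. Set $\cX_n$ is accessed through a \emph{linear oracle}, which maps $\w$ to a minimizer of $\langle\w,\cdot\rangle$ over $\cX_n$. Define the primal error and the duality gap by
\[
h(\x):=f(\x)-\min_{\cX}f,\qquad g(\x):=\sum_{n=1}^{N_b}g_n(\x),\qquad
g_n(\x):=\max_{\s_n\in\cX_n}\langle\nabla_{\x_n}f(\x),\x_n-\s_n\rangle .
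\]
Convexity gives $g(\x)\ge h(\x)$ on $\cX$.

Fix $B\in\{1,\dots,N_b\}$ and put $\alpha:=B/N_b$. A \emph{batch} is a nonempty set of at most $B$ blocks, and $\cF$ is the family of all batches. The set curvature~\cite{wang} of $\cB$ is
\begin{equation}\label{eq:curv}
C_f^{\cB}:=\sup_{\substack{\x,\s\in\cX,\ \bd=\s-\x\\ \gamma\in(0,1]}}\frac{2}{\gamma^2}\Big[f(\x+\gamma\bd_{\cB})-f(\x)-\gamma\langle\nabla f(\x),\bd_{\cB}\rangle\Big]
\end{equation}
and is assumed finite. It is nondecreasing in $\cB$, because $\s_n=\x_n$ is allowed. Its mean over the batches of size $B$ is $\bar C_f^B$, and for $N_b=1$ it is $C_f$.

A \emph{profile} is a collection $\bC=\{C_{\cB}\}_{\cB\in\cF}$ of nonnegative numbers that is nondecreasing under inclusion. Its mean over the batches of size $B$ is denoted by $\bar C$. Problem~\eqref{eq:problem} \emph{obeys} $\bC$ if $C_f^{\cB}\le C_{\cB}$ for all $\cB\in\cF$. The \emph{exact} profile is $C_{\cB}=C_f^{\cB}$.

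\begin{algorithm}[t]
\caption{RB-FW with a general sampling rule}\label{alg}
\begin{algorithmic}[1]
\State Choose $\x^0\in\cX$
\For{$t=0,1,\dots$}
\State Draw $\cB_t\in\cF$ according to probabilities $\{p^t_{\cB}\}$
\State For $n\in\cB_t$, get $\s_n^t$ from the oracle of block $n$ at $\nabla_{\x_n}f(\x^t)$
\State Set $\x^{t+1}=\x^t+\eta^t_{\cB_t}(\s^t-\x^t)_{\cB_t}$
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} lets both the probability and the step size depend on the batch. Its iterates are feasible whenever all $\eta^t_{\cB}\in[0,1]$. The \emph{uniform rule} of~\cite{wang,zhang} draws a batch of size $B$ uniformly and uses $\eta^t_{\cB}=\gamma_t$. If
\begin{equation}\label{eq:cond}
0<\gamma_t\le1,\qquad \frac{1-\alpha\gamma_{t+1}}{\gamma_{t+1}^2}\le\frac1{\gamma_t^2},\qquad t\ge0
\end{equation}
then~\cite[Theorem 1]{zhang} states that this rule achieves
\begin{equation}\label{eq:old}
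\E[h(\x^t)]\le\frac{1-\alpha\gamma_0}{\gamma_0^2}\gamma_{t-1}^2h(\x^0)+\frac{\gamma_{t-1}^2}{2}\,t\,\bar C_f^B,\qquad t\ge1 .
\end{equation}
For $\gamma_t=2/(\alpha t+2)$, the right-hand side is $(2+o(1))\bar C_f^B/(\alpha^2t)$. Throughout, $a_t:=\alpha\gamma_t$ denotes the mean step received by a block.

\section{Partition-Based Sampling for RB-FW}\label{sec:upper}
The proof of~\eqref{eq:old} needs every block to receive the same mean step. This leaves the freedom to choose which blocks move together, and to trade the frequency of a batch against the length of its step. Call $\y=\{y_{\cB}\ge0\}_{\cB\in\cF}$ a \emph{fractional partition} if $\sum_{\cB\ni n}y_{\cB}=1$ for every $n$, and define
\begin{equation}\label{eq:LP}
\boxed{\ \Gamma:=\min\Big\{\sum_{\cB\in\cF}y_{\cB}\sqrt{C_{\cB}}\ :\ \y\text{ is a fractional partition}\Big\}.\ }
\end{equation}
Let $\y$ be a minimizer and $Y:=\sum_{\cB}y_{\cB}$. For the exact profile, write $\Gamma_f$ in place of $\Gamma$.

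\begin{lemma}\label{lem:LP}
Every fractional partition has $1/\alpha\le Y\le N_b$. For every profile, $\Gamma^2\le\bar C/\alpha^2$, and there are $c_1,\dots,c_{N_b}\ge0$ such that
\begin{equation}\label{eq:prices}
\sum_{n=1}^{N_b}c_n=\Gamma,\qquad \sum_{n\in\cB}c_n\le\sqrt{C_{\cB}}\quad\forall\cB\in\cF .
\end{equation}
\end{lemma}
\begin{proof} See Appendix~\ref{app:LP}. \end{proof}

\begin{example}
For $B=1$, one has $\Gamma^2=(\sum_n\sqrt{C_{\{n\}}})^2$, whereas $\bar C/\alpha^2=N_b\sum_nC_{\{n\}}$. If $C_{\{n\}}=n^{-2}$, the former is at most $(1+\log N_b)^2$ and the latter is at least $N_b$.
\end{example}

\begin{example}\label{ex:grid}
A large gain is possible even if all blocks have the same curvature. Arrange $N_b=B^2\ge4$ scalar blocks $x_{ij}\in[-R,R]$ in a square array, where $R=2\log B$, and let $f(\x)=\log(1+\prod_i\sum_je^{x_{ij}})$. Partitioning the array into rows shows that $\bar C_f^B/\alpha^2\ge(N_b/256)\,\Gamma_f^2$; see Appendix~\ref{app:grid}.
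\end{example}

Given $a_t>0$ and $\beta_t$ with $Ya_t\le\beta_t<1$, the \emph{partition rule} uses only batches with $y_{\cB}>0$, and sets
\begin{equation}\label{eq:rule}
\boxed{\ p^t_{\cB}=y_{\cB}\Big(\frac{\beta_t}{Y}+(1-\beta_t)\frac{\sqrt{C_{\cB}}}{\Gamma}\Big),\qquad \eta^t_{\cB}=\frac{a_ty_{\cB}}{p^t_{\cB}}.\ }
\end{equation}
If $\Gamma=0$, take $p^t_{\cB}=y_{\cB}/Y$ instead. Highly curved batches are thus visited often and moved little, while the term $\beta_t/Y$ keeps all steps at most one.

\subsection{Convergence for convex programs}
The analysis starts from the progress made in one iteration.

\begin{lemma}\label{lem:descent}
For arbitrary nonnegative numbers $\{C_{\cB}\}$, rule~\eqref{eq:rule} satisfies
\begin{equation}\label{eq:three}
0<\eta^t_{\cB}\le\frac{Ya_t}{\beta_t}\le1,\qquad
\sum_{\cB\ni n}p^t_{\cB}\eta^t_{\cB}=a_t\ \ \forall n,\qquad
\sum_{\cB}p^t_{\cB}(\eta^t_{\cB})^2C_{\cB}\le\frac{a_t^2\Gamma^2}{1-\beta_t}.
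\end{equation}
If~\eqref{eq:problem} obeys $\bC$, then, whether or not $f$ is convex,
\begin{equation}\label{eq:descent}
\E_t[h(\x^{t+1})]\le h(\x^t)-a_tg(\x^t)+\frac{a_t^2\Gamma^2}{2(1-\beta_t)} .
\end{equation}
Under the uniform rule, \eqref{eq:descent} holds with last term $a_t^2\bar C/(2\alpha^2)$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:descent}. \end{proof}

Choosing the better of the two rules at each iteration improves~\eqref{eq:old} over the entire step-size class~\eqref{eq:cond}.

\begin{theorem}[Primal convergence]\label{thm:primal}
Let~\eqref{eq:problem} obey $\bC$, and let $\{\gamma_t\}$ satisfy~\eqref{eq:cond}. At iteration $t$, use the partition rule with $\beta_t=Ya_t$ if $\alpha^2\Gamma^2<(1-Ya_t)\bar C$, and the uniform rule otherwise. Then the iterates are feasible and, for $t\ge1$,
\begin{equation}\label{eq:new}
\E[h(\x^t)]\le\frac{1-\alpha\gamma_0}{\gamma_0^2}\gamma_{t-1}^2h(\x^0)+\frac{\gamma_{t-1}^2}{2}\sum_{k=0}^{t-1}V_k,\qquad
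V_k:=\min\Big\{\bar C,\frac{\alpha^2\Gamma^2}{[1-Ya_k]_+}\Big\}
\end{equation}
where a quotient with zero denominator is read as $+\infty$.
\end{theorem}
\begin{proof}
Feasibility follows from~\eqref{eq:cond} and~\eqref{eq:three}. Put $e_k:=\E[h(\x^k)]\ge0$. Since $g\ge h$, Lemma~\ref{lem:descent} gives
\begin{equation}\label{eq:rec}
e_{k+1}\le(1-a_k)e_k+a_k^2\nu_k/2
\end{equation}
with $\nu_k=V_k/\alpha^2$. Condition~\eqref{eq:cond} says that $(1-a_k)/a_k^2\le1/a_{k-1}^2$ for $k\ge1$. As in~\cite{zhang}, divide~\eqref{eq:rec} by $a_k^2$ and sum over $k<t$ to obtain
\begin{equation}\label{eq:tele}
\frac{e_t}{a_{t-1}^2}\le\frac{1-a_0}{a_0^2}e_0+\frac12\sum_{k=0}^{t-1}\nu_k .
\end{equation}
Substituting $a_k=\alpha\gamma_k$ gives~\eqref{eq:new}.
\end{proof}

With the exact profile, $V_k\le\bar C_f^B$, so~\eqref{eq:new} is at least as strong as~\eqref{eq:old} at every $t$. If $\gamma_k\to0$, then $V_k\to\alpha^2\Gamma_f^2$. In particular, $\gamma_t=2/(\alpha t+2)$ yields the leading term $2\Gamma_f^2/t$.

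\subsection{Step sizes for known and unknown curvatures}
If a bound $\bar h_0\ge h(\x^0)$ is available, the following recursive steps make the dependence on it logarithmic:
\begin{equation}\label{eq:recursive}
\boxed{\ a_t=\frac{\bar h_t}{\Gamma^2+Y\bar h_t},\qquad \beta_t=Ya_t,\qquad \bar h_{t+1}=\Big(1-\frac{a_t}2\Big)\bar h_t .\ }
\end{equation}

\begin{corollary}\label{cor:complexity}
Let~\eqref{eq:problem} obey a profile with $\Gamma>0$, and let $0<\epsilon\le\bar h_0$. The partition rule with~\eqref{eq:recursive} achieves $\E[h(\x^t)]\le\epsilon$ for all
\begin{equation}\label{eq:complexity}
t\ge\frac{2\Gamma^2}{\epsilon}+2Y\log\frac{\bar h_0}{\epsilon}.
\end{equation}
\end{corollary}
\begin{proof} See Appendix~\ref{app:complexity}. \end{proof}

A logarithmic dependence on the initial error was obtained in~\cite{lj} for uniform single-block sampling with line search. The improvement in~\eqref{eq:complexity} lies in the first term.

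The rule can also be run with no prior information, by means of curvature estimates $\hat C^t_{\cB}$ that start from $\hat C^0_{\cB}=0$. At iteration $t$, apply~\eqref{eq:LP} and~\eqref{eq:rule} to the numbers $\{\hat C^t_{\cB}\}$, with
\begin{equation}\label{eq:adaptive}
a_t=\frac{2}{t+4N_b},\qquad\beta_t=(N_ba_t)^{1/3}.
\end{equation}
After the update, measure
\[
\kappa_t:=\frac{2}{(\eta^t_{\cB_t})^2}\Big[f(\x^{t+1})-f(\x^t)-\langle\nabla f(\x^t),\x^{t+1}-\x^t\rangle\Big]
\]
and set $\hat C^{t+1}_{\cB_t}=\max\{\hat C^t_{\cB_t},\kappa_t\}$, leaving the other estimates unchanged.

\begin{theorem}[Unknown curvatures]\label{thm:adaptive}
For every problem~\eqref{eq:problem}, this scheme has feasible iterates and achieves $\E[h(\x^t)]\le2\Gamma_f^2/t+\mathcal O(t^{-4/3})$.
\end{theorem}
\begin{proof}
Since $Y\le N_b$ and $N_ba_t\le1/2$, it holds that $Ya_t\le\beta_t<1$. Hence~\eqref{eq:three} applies, and $\eta^t_{\cB}\le N_ba_t/\beta_t\le1$. By~\eqref{eq:curv}, $\kappa_t\le C_f^{\cB_t}$. Thus $\hat C^t_{\cB}\le C_f^{\cB}$ at all times, and the value of~\eqref{eq:LP} for the estimates is at most $\Gamma_f$.

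Let $\Sigma_t:=\sum_{\cB}\hat C^t_{\cB}$, so that $\kappa_t\le\hat C^t_{\cB_t}+\Sigma_{t+1}-\Sigma_t$. By the definition of $\kappa_t$,
\[
h(\x^{t+1})\le h(\x^t)-\eta^t_{\cB_t}\sum_{n\in\cB_t}g_n(\x^t)+\frac{(\eta^t_{\cB_t})^2}{2}\hat C^t_{\cB_t}+\frac{N_b^2a_t^2}{2\beta_t^2}(\Sigma_{t+1}-\Sigma_t).
\]
Taking expectations and using~\eqref{eq:three} gives~\eqref{eq:rec} with $\nu_k=\Gamma_f^2/(1-\beta_k)+N_b^2\beta_k^{-2}\,\E[\Sigma_{k+1}-\Sigma_k]$. As $\beta_k$ decreases and $\Sigma_k$ is nondecreasing,
\[
\sum_{k<t}\nu_k\le\sum_{k<t}\frac{\Gamma_f^2}{1-\beta_k}+\frac{N_b^2}{\beta_{t-1}^2}\sum_{\cB\in\cF}C_f^{\cB}=t\,\Gamma_f^2+\mathcal O(t^{2/3}).
\]
The steps~\eqref{eq:adaptive} satisfy~\eqref{eq:cond} and $a_{t-1}\le2/t$, so the claim follows from~\eqref{eq:tele}.
\end{proof}

\begin{remark}
Program~\eqref{eq:LP} is trivial for $B=1$, and it always has a solution supported on at most $N_b$ batches. For large $B$, however, it may be too large to solve, and the remainder in Theorem~\ref{thm:adaptive} contains a sum over all of $\cF$. The proofs of Theorem~\ref{thm:primal} and Corollary~\ref{cor:complexity} apply to any fractional partition, with $\Gamma$ replaced by its cost.
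\end{remark}

\begin{remark}
The gain carries over to nonconvex $f$. For constant $a_t=a<1/Y$ and $\beta_t=Ya$, summing~\eqref{eq:descent} yields $\min_{k<t}\E[g(\x^k)]\le h(\x^0)/(at)+a\Gamma^2/(2-2Ya)$.
\end{remark}

\section{Minimax Optimality of RB-FW}\label{sec:lower}
This section shows that no solver improves on the leading term of Section~\ref{sec:upper}. An \emph{instance} consists of a problem~\eqref{eq:problem} in any dimension, its linear oracles, and a point $\x^0\in\cX$. Let $\mathcal P(\bC,\bar h_0)$ be the class of instances that obey $\bC$ and have $h(\x^0)\le\bar h_0$.

A \emph{$T$-round solver} is given $\bC$, $\bar h_0$, $\x^0$, and the entire function $f$. In each round it sends one arbitrary vector to each of at most $B$ oracles. Its choices are measurable functions of a random seed and of the answers from earlier rounds. It then outputs an arbitrary point $\hat\x$, where $h(\hat\x):=+\infty$ if $\hat\x\notin\cX$. The model includes line search, momentum, away steps, fully corrective steps, and adaptive sampling. The minimax error is
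\[
R_T:=\inf_{\text{solvers}}\ \sup_{\mathcal P(\bC,\bar h_0)}\E[h(\hat\x)] .
\]

\begin{theorem}[Exact minimax constant]\label{thm:minimax}
For all $N_b$ and $B$, every profile with $\Gamma>0$, and every $\bar h_0>0$,
\[
\lim_{T\to\infty}T\,R_T=2\Gamma^2 .
\]
The limit is the same if the solver may query all $N_b$ oracles in every round.
\end{theorem}

\subsection{A family of hard instances}
The objective will have $M$ stages. Stage $i$ charges a flat price $\ell_i$ for all earlier vertices and offers $m$ new ones. Each new vertex can lower the value by only $\ell_i^2/2$, which is what an FW step guarantees at gap $\ell_i$ and unit curvature. The next stage then repeats this at a lower price.

With $\{c_n\}$ from~\eqref{eq:prices}, let $\theta_n:=c_n/\Gamma$ and $\theta_{\cB}:=\sum_{n\in\cB}\theta_n$, and let $\underline\theta$ be the least positive $\theta_n$. Fix $M\ge1$, take $T\ge M$, and set
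\[
m:=\Big\lceil\frac{T+1}{M}\Big\rceil,\qquad J:=Mm,\qquad\mu:=m^{-3/2},\qquad\omega:=\frac{\mu}{2(J+1)},\qquad\rho:=\frac{\omega\mu}{3}.
\]
Note that $J>T$ and $\mu<1$. Let $u_1:=1/2$, $u_{i+1}:=u_i-u_i^2$, and $\ell_i:=2u_i/m$, so that
\begin{equation}\label{eq:ell}
0<\ell_i\le1/m,\qquad\ell_{i+1}=\ell_i-m\ell_i^2/2 .
\end{equation}

Three auxiliary convex $C^2$ functions are needed.
\begin{itemize}
\item Let $\phi$ be even, with $0\le\phi''\le1$, $\phi(r)=r^2/2$ for $|r|\le1/m$, and $\phi''(r)=0$ for $|r|\ge2/m$. For $r\ge0$,
\begin{equation}\label{eq:phi}
0\le\phi'(r)\le2/m,\qquad\ell_ir-\ell_i^2/2\le\phi(r)\le2r/m
\end{equation}
where the lower bound on $\phi$ is its tangent at $\ell_i$.
\item Let $\psi$ be even, constant near $0$, and equal to $|r|$ for $|r|\ge\rho$. Then $|r|\le\psi(r)\le|r|+\rho$.
\item For $\br\in\mathbb R^M$, let $S(\br):=\E[\max_i(r_i+\mu\zeta_i)]$, where $(\zeta_1,\dots,\zeta_M)$ has a fixed smooth density supported in $[0,1]^M$. Then $\max_ir_i\le S(\br)\le\max_ir_i+\mu$, and $\nabla S$ is a probability vector. Placing one derivative on the density shows that $\sum_{i,i'}|\partial_i\partial_{i'}S|\le K/\mu$, where $K$ depends only on $M$. If $r_i<\max_{i'}r_{i'}-\mu$, then $S$ is independent of its $i$th argument near $\br$.
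\end{itemize}

Let $\z=(\z_0,\dots,\z_J)\in(\mathbb R^D)^{J+1}$, where $D\ge3$ will be chosen last. Define
\begin{equation}\label{eq:F}
F_i(\z):=\ell_i\sum_{j=0}^{(i-1)m}\psi(\|\z_j\|)+\sum_{j=(i-1)m+1}^{im}\phi(\|\z_j\|)-3i\mu,\qquad F:=S(F_1,\dots,F_M).
\end{equation}
The function $F$ is convex and $C^2$. Call stage $i$ \emph{active} at $\z$ if $F_i(\z)\ge\max_{i'}F_{i'}(\z)-\mu$.

For $0\le j\le J$, let $\be_j$ be a standard basis vector in the $j$th factor, and let $\be_{J+1}:=\mathbf 0$. For $\varepsilon\ge0$, define
\[
\bv_j:=\be_j+\omega\sum_{k<j}\be_k,\qquad
\cZ_\varepsilon:=\conv\bigcup_{j=0}^{J+1}\big\{\z:\|\z-\bv_j\|\le(J+1-j)\varepsilon\big\}.
\]
A point of $\cZ_0$ is a convex combination $\z=\sum_jq_j\bv_j$. It can be written as $\sum_{j\le J}\xi_j\be_j$, where
\begin{equation}\label{eq:xi}
\xi_j=\|\z_j\|=q_j+\omega\sum_{k>j}q_k,\qquad\sum_{j=0}^J\xi_j\le1+(J+1)\omega=1+\frac\mu2 .
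\end{equation}
Let $P_i:=\sum_{k>im}q_k$ be the weight that $\z$ puts beyond stage $i$.

\begin{lemma}\label{lem:stages}
For $\z\in\cZ_0$ and $1\le i\le M$:
(a) $F_i(\z)\ge\ell_{i+1}-P_i-3i\mu$; and
(b) if stage $i$ is active at $\z$, then $\xi_j>\rho$ for all $j\le(i-1)m$.
Moreover, (c) $F(\bv_{J+1})\le0$, $F(\bv_0)\le1/m$, and $F\ge-3\mu$ everywhere.
\end{lemma}
\begin{proof} See Appendix~\ref{app:stages}. \end{proof}

By part (b), the first sum in~\eqref{eq:F} is locally linear on $\cZ_0$ wherever it affects $F$. It therefore contributes no curvature, which leads to the following estimate.

\begin{lemma}\label{lem:curv}
Let $\chi:=(1+\mu)^2\big(1+4K/\sqrt m+4/(m\underline\theta)\big)+\mu$. There is an $\varepsilon>0$, independent of $D$ and $\{\be_j\}$, such that:
(a) over $\cZ_\varepsilon^{N_b}$, the function $\x\mapsto F(\sum_n\theta_n\x_n)$ has set curvature at most $\chi\theta_{\cB}^2$ for every $\cB$; and
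(b) every $\z\in\cZ_\varepsilon$ with $|\langle\z,\be_J\rangle|\le\varepsilon\|\z\|/3$ has $F(\z)\ge\ell_{M+1}-(3M+2)\mu$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:curv}. \end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}
For any $\delta>0$, condition~\eqref{eq:complexity} holds with $t=T$ and $\epsilon=(2+\delta)\Gamma^2/T$ once $T$ is large. Hence $\limsup_TTR_T\le2\Gamma^2$.

For the lower bound, fix a solver that may query all blocks in each round. With $\varepsilon$ from Lemma~\ref{lem:curv}, choose $D\ge\max\{3,\,9(N_bT+1)/(\mu\varepsilon^2)\}$, and set
\[
\cX_n:=\cZ_\varepsilon,\qquad\x_n^0:=\bv_0,\qquad f(\x):=\frac{\Gamma^2}{\chi}F\Big(\sum_n\theta_n\x_n\Big).
\]
Given $\w\ne\mathbf0$, each oracle finds the least $j\in\{0,\dots,J+1\}$ that minimizes
\begin{equation}\label{eq:score}
\langle\w,\bv_j\rangle-(J+1-j)\varepsilon\|\w\|
\end{equation}
and returns $\bv_j-(J+1-j)\varepsilon\w/\|\w\|$. Given $\w=\mathbf0$, it returns $\bv_0$. These are exact linear oracles for $\cZ_\varepsilon$. Lemma~\ref{lem:curv}(a) and~\eqref{eq:prices} give $C_f^{\cB}\le\Gamma^2\theta_{\cB}^2\le C_{\cB}$, and Lemma~\ref{lem:stages}(c) gives $h(\x^0)\le4\Gamma^2/m$. The instance thus lies in $\mathcal P(\bC,\bar h_0)$ for large $T$.

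Fix $\be_0$, and draw $\be_1,\dots,\be_J$ independently and uniformly from the standard bases of their factors. Neither $f$ nor $\x^0$ depends on this draw. Consider an auxiliary run in which the oracles of round $k\in\{1,\dots,T\}$ minimize~\eqref{eq:score} only over $j\le k$. (The solver is extended arbitrarily to answer sequences that no instance produces.) In this run, the queries of round $k$ are independent of $(\be_k,\dots,\be_J)$. Since $J>T$, the vector $\hat\z:=\sum_n\theta_n\hat\x_n$ is independent of $\be_J$.

Let $\mathcal G$ be the event that, in the auxiliary run, every query $\w$ of every round $k$ satisfies
\begin{equation}\label{eq:good}
|\langle\w,\be_j\rangle|\le\varepsilon\|\w\|/3,\qquad k\le j\le J
\end{equation}
and also $|\langle\hat\z,\be_J\rangle|\le\varepsilon\|\hat\z\|/3$. A vector $\w$ has at most $9/\varepsilon^2$ entries of magnitude above $\varepsilon\|\w\|/3$, and an independent $\be_j$ selects a given entry of its factor with probability $1/D$. A union bound over at most $N_bT+1$ vectors gives $\Pr(\mathcal G)\ge1-\mu$.

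For $l>k$, the difference $\bv_l-\bv_k$ is a combination of $\be_k,\dots,\be_J$ whose coefficients have absolute sum at most $2+J\omega\le3$. Under~\eqref{eq:good}, it follows that $\langle\w,\bv_l-\bv_k\rangle\ge-\varepsilon\|\w\|$, so~\eqref{eq:score} is no smaller at $l$ than at $k$. The true oracle then also selects an index $j\le k$. By induction on the rounds, the true and auxiliary runs coincide on $\mathcal G$.

On $\mathcal G$, either $\hat\x$ is infeasible or Lemma~\ref{lem:curv}(b) applies to $\hat\z\in\cZ_\varepsilon$. Moreover, $\min_{\cX}f\le0$ by Lemma~\ref{lem:stages}(c), and $h\ge0$ always. Averaging over the draw shows that, for large $T$, some fixed choice of $\{\be_j\}$ has
\[
\E[h(\hat\x)]\ge(1-\mu)\frac{\Gamma^2}{\chi}\Big[\frac{2u_{M+1}}{m}-(3M+2)\mu\Big].
\]
Let $T\to\infty$ with $M$ fixed. Then $T/m\to M$, $T\mu\to0$, and $\chi\to1$, whence
\[
\liminf_{T\to\infty}TR_T\ge2\Gamma^2Mu_{M+1}.
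\]
Finally, $u_i\to0$ and $1/u_{i+1}-1/u_i=1/(1-u_i)\to1$, so $Mu_{M+1}\to1$ as $M\to\infty$. \hfill$\square$

\section{Consequences for FW and Uniform Sampling}\label{sec:fw}
Constant profiles correspond to the classical parameters $C_f$ and $\bar C_f^B$.

\begin{corollary}\label{cor:fw}
Fix $C,\bar h_0>0$. Over all instances with $\bar C_f^B\le C$ and $h(\x^0)\le\bar h_0$, the minimax error after $T$ rounds is $(2+o(1))C/(\alpha^2T)$. For $N_b=1$ it is $(2+o(1))C/T$, and FW with $\gamma_t=2/(t+2)$ attains it.
\end{corollary}
\begin{proof}
The upper bound is~\eqref{eq:old}. The class contains $\mathcal P(\bC,\bar h_0)$ for the profile $C_{\cB}\equiv C$, which has $\Gamma=Y\sqrt C\ge\sqrt C/\alpha$. Theorem~\ref{thm:minimax} supplies the lower bound.
\end{proof}

The leading term of~\eqref{eq:old} thus cannot be lowered in terms of $\bar C_f^B$ alone, and a finer parameter such as $\Gamma_f$ is necessary. Likewise, the constants $1+\epsilon$ and $1.91$ of~\cite{he} cannot hold relative to $C_f$, for any solver.

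\begin{remark}
The advantage over uniform sampling concerns actual worst-case errors, as well as their bounds. Let $f$ depend only on block $1$, with curvature at most $C$, so that $\Gamma_f^2\le C$. A solver that draws its batches independently and uniformly calls that block more than $(1+\delta)\alpha T$ times with exponentially small probability. Making it stop and output $\x^0$ in that event produces a single-block solver. By Corollary~\ref{cor:fw}, uniform sampling therefore has worst-case error at least $(2-o(1))C/(\alpha T)$, whatever its step sizes. The partition rule achieves $(2+o(1))C/T$.
\end{remark}

\section{Applications with Quadratic Objectives}\label{sec:app}
Both applications in~\cite{zhang}, electric vehicle (EV) charging and structural support vector machines (SVMs), have quadratic costs. The hard objective~\eqref{eq:F} is not quadratic, and for quadratics the constant can be halved. The proof uses Jung's theorem~\cite{jung}: a set of diameter $\Delta$ in a Euclidean space lies in a ball of radius $\Delta/\sqrt2$.

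\begin{theorem}[Quadratic objectives]\label{thm:quad}
Let $f$ be a convex quadratic, and let~\eqref{eq:problem} obey a profile with positive entries. The partition rule with $a_t=2/(t+4N_b)$ and $\beta_t=Ya_t$ achieves
\[
\E[h(\x^t)]\le\Gamma^2/t+\mathcal O(t^{-2}\log t).
\]
The uniform rule with $\gamma_t=2/(\alpha t+2)$ achieves the same bound with $\bar C/\alpha^2$ in place of $\Gamma^2$.
\end{theorem}
\begin{proof}
With $\mathbf H$ the Hessian of $f$, define the Euclidean seminorm
\[
\|\bd\|_*^2:=\Gamma\sum_{\cB}y_{\cB}\,C_{\cB}^{-1/2}\,\bd_{\cB}^\top\mathbf H\bd_{\cB}.
\]
In it, $\cX$ has diameter at most $\Gamma$. By Jung's theorem, some point $\mathbf o$ has $\|\s-\mathbf o\|_*^2\le\Gamma^2/2$ for all $\s\in\cX$.

Let $\s^t$ collect the answers that all $N_b$ oracles would give at $\x^t$. Put $\bd^t:=\s^t-\x^t$, $\delta_t:=\E\|\bd^t\|_*^2$, and $U_t:=\E\|\x^t-\mathbf o\|_*^2$. By~\eqref{eq:three}, $\E_t[\x^{t+1}-\x^t]=a_t\bd^t$. Expanding $f$ exactly and using $p^t_{\cB}\ge(1-\beta_t)y_{\cB}\sqrt{C_{\cB}}/\Gamma$ gives~\eqref{eq:rec} with
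\[
\nu_k=\delta_k/(1-\beta_k)\le\delta_k+2\beta_k\Gamma^2 .
\]
The same bound on $p^t_{\cB}$ gives $\eta^t_{\cB}\le Aa_t$ for a constant $A$. Since
\[
2\langle\bd^t,\x^t-\mathbf o\rangle_*=\|\s^t-\mathbf o\|_*^2-\|\x^t-\mathbf o\|_*^2-\|\bd^t\|_*^2
\]
it follows that $U_{t+1}\le U_t+a_t(\Gamma^2/2-U_t-\delta_t)+A^2a_t^2\Gamma^2$, that is,
\[
\delta_t\le\frac{\Gamma^2}2+\Big(\frac1{a_t}-1\Big)U_t-\frac{U_{t+1}}{a_t}+A^2\Gamma^2a_t .
\]
As $1/a_{t+1}-1\le1/a_t$, the terms in $U$ sum to at most $U_0/a_0$. Hence $\sum_{k<t}\nu_k\le t\Gamma^2/2+\mathcal O(\log t)$, and~\eqref{eq:tele} proves the first claim. For the uniform rule, repeat the argument with $\|\bd\|_*^2:=\alpha^{-2}\E_{\cB}[\bd_{\cB}^\top\mathbf H\bd_{\cB}]$, $\nu_k=\delta_k$, and $A=1/\alpha$.
\end{proof}

For a single block, this agrees with the Euclidean constant approached in~\cite{he}. No optimality is claimed for Theorem~\ref{thm:quad}.

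\subsection{EV charging}
The cost is $\|\mathbf b+\sum_n\x_n\|^2$, where $\mathbf b$ is the base load and $\x_n$ is the schedule of vehicle $n$. If its admissible schedules have diameter $\Delta_n>0$, the profile $C_{\cB}=2(\sum_{n\in\cB}\Delta_n)^2$ applies. All fractional partitions then have the same cost, so the fleet may be split into arbitrary fixed batches. Theorem~\ref{thm:quad} gives the leading term $2(\sum_n\Delta_n)^2/t$.

\subsection{Structural SVMs}
The dual objective is $\frac\lambda2\|\mathbf A\x\|^2-\mathbf b^\top\x$, with one simplex per training example. The columns of $\mathbf A$ in block $n$ have norm at most $L_n/(\lambda N_b)$, where $L_n>0$ bounds the feature differences of example $n$. For $B=1$, one may take $C_{\{n\}}=4L_n^2/(\lambda N_b^2)$. The leading terms given by~\eqref{eq:old} and by Theorem~\ref{thm:quad} are then, respectively,
\[
\frac{8}{\lambda t}\cdot\frac1{N_b}\sum_nL_n^2\qquad\text{and}\qquad\frac{4}{\lambda t}\Big(\frac1{N_b}\sum_nL_n\Big)^2 .
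\]

\section{Concluding Summary}\label{sec:end}
Given the curvatures of the batches, the least worst-case error that linear oracles allow after $T$ rounds is $(2+o(1))\Gamma^2/T$. RB-FW attains it when its batches, probabilities, and step sizes are derived from an optimal fractional partition, and the curvatures can be learned during the run. The lower bound is asymptotic in $T$, and its instances have a dimension that grows with $T$. It does not determine the lower-order terms, nor does it exclude faster rates on a fixed problem.

\appendix
\subsection{Proof of Lemma~\ref{lem:LP}}\label{app:LP}
Summing the partition constraints gives $\sum_{\cB}y_{\cB}|\cB|=N_b$, and $1\le|\cB|\le B$ yields the bounds on $Y$. Assigning weight $\alpha^{-1}\binom{N_b}{B}^{-1}$ to each batch of size $B$ produces a fractional partition. By Jensen's inequality, its cost is at most $\sqrt{\bar C}/\alpha$.

Linear programming duality provides real numbers $c_n$ satisfying~\eqref{eq:prices}. If $\cB':=\{n\in\cB:c_n>0\}$ is nonempty, then $\sum_{n\in\cB}[c_n]_+\le\sqrt{C_{\cB'}}\le\sqrt{C_{\cB}}$; otherwise the sum is zero. Thus $\{[c_n]_+\}$ is also dual feasible, and optimality of $\{c_n\}$ forces $c_n\ge0$.

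\subsection{Proof of Lemma~\ref{lem:descent}}\label{app:descent}
The $p^t_{\cB}$ sum to one by the definitions of $Y$ and $\Gamma$. The first relation in~\eqref{eq:three} follows from $p^t_{\cB}\ge\beta_ty_{\cB}/Y$, and the second from $p^t_{\cB}\eta^t_{\cB}=a_ty_{\cB}$. If $\Gamma=0$, every batch in use has $C_{\cB}=0$ and the third is trivial. Otherwise,
\[
\sum_{\cB}p^t_{\cB}(\eta^t_{\cB})^2C_{\cB}=a_t^2\sum_{\cB}\frac{y_{\cB}^2C_{\cB}}{p^t_{\cB}}\le\frac{a_t^2\Gamma}{1-\beta_t}\sum_{\cB}y_{\cB}\sqrt{C_{\cB}}=\frac{a_t^2\Gamma^2}{1-\beta_t}.
\]
By~\eqref{eq:curv}, $h(\x^{t+1})\le h(\x^t)-\eta^t_{\cB_t}\sum_{n\in\cB_t}g_n(\x^t)+(\eta^t_{\cB_t})^2C_{\cB_t}/2$. Averaging over $\cB_t$ gives~\eqref{eq:descent}. Under the uniform rule, each block has mean step $a_t$, and the last term averages to $\gamma_t^2\bar C/2$.

\subsection{Proof of Corollary~\ref{cor:complexity}}\label{app:complexity}
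The choice~\eqref{eq:recursive} has $\beta_t<1$ and $a_t\Gamma^2/(1-\beta_t)=\bar h_t$. If $\E[h(\x^t)]\le\bar h_t$, then~\eqref{eq:descent} and $g\ge h$ give $\E[h(\x^{t+1})]\le(1-a_t)\bar h_t+a_t\bar h_t/2=\bar h_{t+1}$. Hence $\E[h(\x^t)]\le\bar h_t$ for all $t$.

The function $\Psi(r):=2\Gamma^2/r-2Y\log r$ is convex and decreasing, with $\Psi'(\bar h_t)=-2/(a_t\bar h_t)$. Therefore $\Psi(\bar h_{t+1})\ge\Psi(\bar h_t)+1$. Under~\eqref{eq:complexity}, $\Psi(\bar h_t)\ge t-2Y\log\bar h_0\ge\Psi(\epsilon)$, so $\bar h_t\le\epsilon$.

\subsection{Proof of Lemma~\ref{lem:stages}}\label{app:stages}
(a) By~\eqref{eq:phi} and $\psi(r)\ge r$, one has $F_i(\z)\ge\ell_i\sum_{j\le im}\xi_j-m\ell_i^2/2-3i\mu$. The claim follows from $\sum_{j\le im}\xi_j\ge1-P_i$ and~\eqref{eq:ell}.

(b) For stage $1$, \eqref{eq:xi} gives $\xi_0\ge\omega>\rho$. Consider stage $i+1$ with $1\le i<M$. If $P_i>\mu/3$, then $\xi_j\ge\omega P_i>\rho$ for all $j\le im$, as required. Suppose instead that $P_i\le\mu/3$. For $j>im$ one has $\xi_j\le P_i$, so the second sum in $F_{i+1}$ is at most $2P_i$ by~\eqref{eq:phi}. Since $(J+1)(\omega+\rho)<\mu$,
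\[
F_{i+1}(\z)\le\ell_{i+1}\big[1+(J+1)(\omega+\rho)\big]+2P_i-3(i+1)\mu<\ell_{i+1}+\mu+2P_i-3(i+1)\mu .
\]
Together with (a), this gives $F_i(\z)-F_{i+1}(\z)>2\mu-3P_i\ge\mu$, so stage $i+1$ is not active.

(c) At $\bv_{J+1}$, all $\xi_j$ equal $\omega$, so $F_i\le2(J+1)\omega/m-3\mu\le-2\mu$. At $\bv_0$, one has $F_i\le(1+J\rho)/m-3\mu\le1/m-2\mu$. The upper bounds follow from $F\le\max_iF_i+\mu$. Finally, $F\ge F_1\ge-3\mu$.

\subsection{Proof of Lemma~\ref{lem:curv}}\label{app:curv}
For feasible $\x$ and $\s$, put $\z:=\sum_n\theta_n\x_n$, $\bd:=\sum_{n\in\cB}\theta_n(\s_n-\x_n)$, and $\varphi(\tau):=F(\z+\tau\bd)$. The quantity maximized in~\eqref{eq:curv} is
\begin{equation}\label{eq:Q}
Q(\z,\bd,\gamma):=\frac2{\gamma^2}\int_0^\gamma(\gamma-\tau)\varphi''(\tau)\,d\tau=2\int_0^1(1-r)\,\bd^\top\nabla^2F(\z+r\gamma\bd)\,\bd\;dr .
\end{equation}
It vanishes if $\theta_{\cB}=0$, so assume $\theta_{\cB}\ge\underline\theta$.

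\emph{Step 1: the case $\varepsilon=0$.} For $0\le\tau<1$, the point $\z+\tau\bd$ lies in $\cZ_0$. Its coordinates are $\xi_j(\tau)=\xi_j(0)+\tau(d_j^+-d_j^-)$, where
\[
d_j^+:=\sum_{n\in\cB}\theta_n\langle\s_n,\be_j\rangle\ge0,\qquad d_j^-:=\sum_{n\in\cB}\theta_n\langle\x_n,\be_j\rangle\ge0 .
\]
By~\eqref{eq:xi}, both $\sum_jd_j^+$ and $\sum_jd_j^-$ are at most $\sigma:=(1+\mu)\theta_{\cB}$. Also $\xi_j(0)\ge d_j^-$, and therefore $\xi_j(\tau)\ge(1-\tau)d_j^-$.

Let $\varphi_i(\tau):=F_i(\z+\tau\bd)$, and suppose that stage $i$ is active at $\z+\tau\bd$. By Lemma~\ref{lem:stages}(b), all its $\psi$ terms have $\psi'=1$ and $\psi''=0$ there. Thus $\varphi_i'(\tau)$ is a combination of the numbers $d_j^+-d_j^-$ with coefficients in $[0,2/m]$, and $|\varphi_i'(\tau)|\le2\sigma/m$. Only indices with $\xi_j(\tau)\le2/m$ contribute to $\varphi_i''(\tau)$, and these have $d_j^-\le2/(m(1-\tau))$. Hence
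\[
\varphi_i''(\tau)\le\sum_{j:\,\xi_j(\tau)\le2/m}\big[(d_j^+)^2+(d_j^-)^2\big]\le\sigma^2+\frac{2\sigma}{m(1-\tau)} .
\]
In the chain rule $\varphi''=\sum_i(\partial_iS)\varphi_i''+\sum_{i,i'}(\partial_i\partial_{i'}S)\varphi_i'\varphi_{i'}'$, every term involving an inactive stage is zero. Since $\mu m^2=\sqrt m$,
\[
\varphi''(\tau)\le\sigma^2\Big(1+\frac{4K}{\sqrt m}\Big)+\frac{2\sigma}{m(1-\tau)} .
\]
Insert this into~\eqref{eq:Q}, and use $(\gamma-\tau)/(1-\tau)\le\gamma$ and $\sigma\ge\underline\theta$, to obtain
\begin{equation}\label{eq:Q0}
Q\le\sigma^2\Big(1+\frac{4K}{\sqrt m}\Big)+\frac{4\sigma}m\le(\chi-\mu)\,\theta_{\cB}^2 .
\end{equation}

\emph{Step 2: small $\varepsilon>0$.} Require $\varepsilon\le\omega\mu/(J+2)$. Every point of $\cZ_\varepsilon$ is within $(J+1)\varepsilon$ of $\cZ_0$ and has norm at most $3$. Replacing each $\x_n$ and $\s_n$ by its nearest point in $\cZ_0$ turns $(\z,\bd)$ into a pair $(\z',\bd')$ covered by Step 1, with $\|\z-\z'\|\le(J+1)\varepsilon$ and $\|\bd-\bd'\|\le2(J+1)\varepsilon$.

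In factor $j$, the components of these four vectors lie in a three-dimensional subspace containing $\be_j$, $\z_j$, and $\bd_j$. Because $F$ depends only on the norms of the components, its restriction to the product of these subspaces is an isometric copy of $F$ for $D=3$. For $D=3$, both $F$ and the last expression in~\eqref{eq:Q} are uniformly continuous on $\{\|\z\|\le3,\ \|\bd\|\le6,\ 0\le\gamma\le1\}$. There is thus an $\varepsilon$, independent of $D$ and $\{\be_j\}$, for which all such pairs satisfy
\[
|Q(\z,\bd,\gamma)-Q(\z',\bd',\gamma)|\le\mu\underline\theta^2,\qquad|F(\z)-F(\z')|\le\mu .
\]
The first inequality and~\eqref{eq:Q0} prove (a).

For (b), let $\z'$ be the point of $\cZ_0$ nearest to $\z$. The hypothesis gives $|\langle\z,\be_J\rangle|\le\varepsilon$, so $\z'$ has $\omega P_M\le\xi_J\le(J+2)\varepsilon\le\omega\mu$. Lemma~\ref{lem:stages}(a) yields $F(\z')\ge F_M(\z')\ge\ell_{M+1}-(3M+1)\mu$, and $F(\z)\ge F(\z')-\mu$ completes the proof.

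\subsection{Details of Example~\ref{ex:grid}}\label{app:grid}
Here $f(\x)=\log\sum_{\mathbf a}e^{\langle\mathbf a,\x\rangle}$, where $\mathbf a$ ranges over the zero array and all binary arrays with a single one in each row. Thus $\bd^\top\nabla^2f(\x)\bd$ is the variance of $\langle\mathbf a,\bd\rangle$ under probabilities proportional to $e^{\langle\mathbf a,\x\rangle}$. If $\cB$ meets $k$ rows, then $|\langle\mathbf a,\bd_{\cB}\rangle|\le2Rk$, so $C_f^{\cB}\le4R^2k^2$. The partition into rows gives $\Gamma_f\le2RB$.

Conversely, mark one entry per row, inside $\cB$ whenever possible. Let $\x$ be $0$ at the marked entries and $-R$ elsewhere. The normalizing sum is $1+(1+(B-1)B^{-2})^B<4$, so the zero array and the marked array each have probability above $1/4$. Moving the $k$ marked entries of $\cB$ toward $R$ and letting $\gamma\to0$ shows that $C_f^{\cB}\ge k^2R^2/16$. A uniform batch misses a given row with probability at most $(1-1/B)^B<1/2$, so $\E[k]\ge B/2$. With $\alpha=1/B$, it follows that $\bar C_f^B/\alpha^2\ge B^4R^2/64\ge(N_b/256)\Gamma_f^2$.

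\end{document}
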